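# Functional deconvolution in a periodic setting: Few sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete functional deconvolution model when the blurred field is recorded many times at a small number $N$ of locations. For blurring functions with Fourier coefficients $\exp(-u|m|^\beta)$, which include the heat and Poisson kernels, we find the minimax $L^2$-rates over Besov balls as a function of $N$ and of the sample size $n$, for equispaced sensors and for the best separated sensors.

If $\beta\ge1$, two sensors attain the rate of the continuous model. If $\beta<1$, of order $(\ln n)^{1/\beta-1}$ sensors are necessary and sufficient. With fewer sensors, the best separated designs resolve frequencies up to the order $(N^2\ln n)^{1/(2-\beta)}$. For two sensors and every $\beta>0$, we also obtain the exact asymptotic minimax risk over Sobolev balls. One adaptive estimator attains all the upper bounds.

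## 1. Introduction

We wish to recover a real $2\pi$-periodic function $f(t)=\sum_m f_me^{imt}$ from the $n=NM$ observations

$$y_{lr}=h_f(u_l,t_r)+\varepsilon_{lr},\qquad l=1,\dots,M,\quad r=1,\dots,N, \tag{1.1}$$

where

$$h_f(u,t)=\sum_{m\in\mathbb Z}f_m\,e^{-u|m|^\beta}e^{imt}. \tag{1.2}$$

Here $\beta>0$ is known, $u_l=a+(b-a)l/M$ with $0<a<b<\infty$, and the $\varepsilon_{lr}$ are independent standard Gaussian variables. We call $t_1,\dots,t_N$ the *sensors*. We write $\|f\|^2=\sum|f_m|^2$ and

$$L=\tfrac12\ln n .$$

Model (1.1) is the discrete functional deconvolution model of Pensky and Sapatinas (2009), with a super-smooth blurring function. Their heat equation example has $\beta=2$, and their two Laplace equation examples have $\beta=1$. In their continuous model the whole field is observed in white noise of level $n^{-1/2}$, and frequencies up to the order $L^{1/\beta}$ can be estimated. Sharp asymptotics for the heat and Laplace equations in that model are due to Golubev and Khasminskii (1999).

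The kernels in (1.2) belong to the *uniform case* of Pensky and Sapatinas (2009), for which their Proposition 1 says that the rate depends on the design only through $n=NM$. That argument identifies discrete and exact Fourier coefficients, so it presupposes a fine grid in $t$. The same is true of the later work on choosing $M$ and the $u_l$ [Pensky and Sapatinas (2010, 2011)]. In the heat example, however, $N$ counts thermometers, while $M$ only counts readings. We therefore ask: *how far can readings replace sensors, and what is the risk when they no longer can?*

The answer depends on the sign of $\beta-1$. For $\beta\ge1$, two sensors give the continuous rate. For $\beta<1$, the best $N$ separated sensors resolve frequencies up to the order

$$\min\{L^{1/\beta},\ (N^2L)^{1/(2-\beta)}\}.$$

In particular, two sensors resolve frequencies up to the order $L^{1/(1+|\beta-1|)}$, and we find the exact constant. In the continuous model a milder blur always helps. With two sensors the Poisson kernel is the easiest to invert, and milder blurs give slower rates.

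Trading spatial for temporal samples is the subject of dynamical sampling. Lu and Vetterli (2009) observed that an equispaced grid misses certain odd functions and proposed periodic nonuniform designs; see also Aldroubi, Davis and Krishtal (2013). Aldroubi et al. (2021) bounded condition numbers for band-limited signals and for kernels that include ours. DeVore and Zuazua (2014) and Aceska, Arsie and Karki (2018) treated noiseless readings of one sensor at geometrically spaced times.

The closest work is Choulli (2015), who reduced point observation of the heat and fractional heat equations to the recovery of the coefficients of a Dirichlet series, and proved conditional stability estimates. Yu and Li (2026) obtained logarithmic stability for fractional heat equations observed on thin infinite sets. For $\beta>1$ the Dirichlet series is controlled by classical Müntz theory, which we simply quote. For $\beta\le1$ no biorthogonal family exists; this is the obstruction to controllability found by Micu and Zuazua (2006). Our main contribution concerns that range. We are not aware of earlier results giving the exponent $1/(2-\beta)$, the critical number of sensors or the exact constants.

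Section 2 defines the designs and the estimator. Sections 3 and 4 give lower and upper bounds over Besov balls, and Section 5 gives the exact risk for two sensors. Section 6 contains examples, and Section 7 compares the discrete and continuous models. The proofs are in Section 8.

## 2. Construction of the designs and the estimator

Throughout, $N=N_n\le(\ln n)^{C_0}$ for an arbitrary fixed $C_0$. This range contains all the transitions described below. We use three kinds of design.

* The *equispaced* design, used by Pensky and Sapatinas (2009), has $t_r=2\pi r/N$.
* A design is *separated* if the distances between sensors on the circle are at least $c_0/N$, for a fixed $c_0\in(0,1/2]$.
* The *interlaced* design has $N=2Q$ sensors, at $2\pi r/Q$ and $2\pi(r+\theta)/Q$, $r=1,\dots,Q$. The number $\theta$ is fixed and satisfies $\operatorname{dist}(k\theta,\mathbb Z)\ge ck^{-\xi_0}$ for some $c,\xi_0>0$ and all $k\ge1$.

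Almost every $\theta$ is admissible, and so is $\theta=\sqrt2$. Equispaced and interlaced designs are separated. For $Q=1$ the interlaced design consists of the two sensors $0$ and $2\pi\theta$.

Give $\mathbb R^n$ the norm $\|y\|_n^2=n^{-1}\sum y_{lr}^2$, and let $Gf=(h_f(u_l,t_r))_{l,r}$. We use the ridge estimator

$$\hat f_n=\arg\min_f\big\{\|y-Gf\|_n^2+\varrho_n^2\|f\|^2\big\},\qquad \varrho_n=n^{-1/2}e^{\sqrt L}. \tag{2.1}$$

It requires no knowledge of the smoothness of $f$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $N$ and may change from line to line. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. All statements are for sufficiently large $L$.

## 3. Minimax lower bounds for the $L^2$-risk over Besov balls

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the orthonormal periodized Meyer wavelets with a $C^\infty$ window. The frequencies of $\psi_{jk}$ satisfy $2^j/3\le|m|\le2^{j+2}/3$. With centre $x_{jk}=2\pi k/2^j$, one has, for every $\xi>0$,

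$$|\psi_{jk}(t)|\le C_\xi2^{j/2}\big(1+2^j\operatorname{dist}(t,x_{jk})\big)^{-\xi}. \tag{3.1}$$

Let $1\le p,q\le\infty$, $A>0$ and $s>\max(0,1/p-1/2)$. Put

$$s'=s+\tfrac12-\tfrac1p,\qquad p'=\min(p,2),\qquad s^*=s+\tfrac12-\tfrac1{p'}.$$

The Besov ball $B^s_{p,q}(A)$ consists of the functions $f=f_0+\sum b_{jk}\psi_{jk}$ with

$$|f_0|+\Big(\sum_j2^{js'q}\Big(\sum_k|b_{jk}|^p\Big)^{q/p}\Big)^{1/q}\le A,$$

with the usual changes if $p$ or $q$ is infinite. For a given design, let $R_n(\Omega)=\inf_{\tilde f}\sup_{f\in\Omega}\mathbb E\|\tilde f-f\|^2$. Define

$$K_n=\begin{cases}L^{1/\beta},&\beta\ge1,\\ \min\{L^{1/\beta},(N^2L)^{1/(2-\beta)}\},&\beta<1.\end{cases}$$

**Theorem 1.** *As $n\to\infty$,*

$$R_n(B^s_{p,q}(A))\ge\begin{cases}c\,\min\{L^{1/\beta},NL\}^{-2s^*}&\text{for every design},\\ c\,K_n^{-2s^*}&\text{for every separated design},\\ c\,(K_n^{-2s^*}+N^{-2s})&\text{for the equispaced design}.\end{cases}$$

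**Remark 1.** The new exponent has a simple informal explanation. A sensor records a Laplace transform to accuracy $e^{-L}$, and this separates decay rates near $\lambda\ll L$ if they differ by about $\sqrt{\lambda/L}$. The rates $k^\beta$ that are aliased by $N$ sensors differ by about $Nk^{\beta-1}$. The two quantities agree when $k^{2-\beta}\approx N^2L$.

## 4. Minimax upper bounds for the $L^2$-risk over Besov balls

Let $\mathbf K(x)=\int_0^1\{(1-v^2)(1-x^2v^2)\}^{-1/2}dv$ be the complete elliptic integral, and let $\gamma(a,b)=b/\mathbf K(a/b)$. Define

$$\kappa(L)=\begin{cases}(L/a)^{1/\beta},&\beta>1,\\[3pt] \tfrac12\,\gamma\big(\tanh\tfrac a2,\tanh\tfrac b2\big)\,L,&\beta=1,\\[3pt] \left(\dfrac{\gamma(a,b)\,\Gamma(1/\beta+1/2)^2}{\pi\,\Gamma(1/\beta+1)^2}\,L\right)^{1/(2-\beta)},&\beta<1.\end{cases} \tag{4.1}$$

The upper bounds rest on the following statement about Dirichlet series. In Lemmas 1 and 2, $L$ is any large number.

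**Lemma 1.** *Let $S(u)=\sum_{k\ge0}c_ke^{-uk^\beta}$, where $|c_k|\le1$, and suppose that $|S|\le e^{-L}$ on $[a,b]$.*

*(i) For each fixed $\delta\in(0,1)$, one has $|c_k|\le e^{-c\sqrt L}$ for all $k\le(1-\delta)\kappa(L)$.*

*(ii) If $\beta<1$ and $c_k=0$ unless $k\equiv\pm k_0\pmod Q$, then $|c_k|\le e^{-c\sqrt L}$ for all $k\le c\min\{L^{1/\beta},(Q^2L)^{1/(2-\beta)}\}$. The constants do not depend on $Q$ or $k_0$.*

**Theorem 2.** *As $n\to\infty$, the estimator (2.1) satisfies*

$$\sup_{f\in B^s_{p,q}(A)}\mathbb E\|\hat f_n-f\|^2\le\begin{cases}C\,K_n^{-2s^*}&\text{for the interlaced design},\\ C\,(K_n^{-2s^*}+N^{-2s})&\text{for the equispaced design}.\end{cases}$$

**Remark 2.** For both designs, the bounds in Theorems 1 and 2 agree up to constants. Thus $\hat f_n$ is rate optimal and adaptive to $s$, $p$, $q$ and $A$, and the interlaced design is rate optimal among separated designs.

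## 5. Exact minimax risk with two sensors

The threshold in Lemma 1(i) cannot be increased.

**Lemma 2.** *Fix $\delta,\xi>0$. There are real numbers $c_k$, $k\ge1$, such that $|\sum c_ke^{-uk^\beta}|\le e^{-L}$ on $[a,b]$, $\sum c_k^2\ge L^{-C}$, and $\sum_{k>(1+\delta)\kappa(L)}k^\xi|c_k|$ is negligible.*

For $s>0$, let $W^s(A)=\{f:\sum\max(1,|m|)^{2s}|f_m|^2\le A^2\}$.

**Theorem 3.** *For the two sensors $0$ and $2\pi\theta$, and for all $\beta,s,A>0$,*

$$R_n(W^s(A))=(1+o(1))\,A^2\,\kappa\big(\tfrac12\ln n\big)^{-2s}.$$

*The maximal risk of $\hat f_n$ has the same asymptotics.*

**Remark 3.** The proof also gives the sharp deterministic stability estimate. The supremum of $\|f\|$ over all $f\in W^s(A)$ with $|h_f|\le\epsilon$ on $[a,b]$ at both sensors equals $(1+o(1))A\,\kappa(\ln(1/\epsilon))^{-s}$ as $\epsilon\to0$.

## 6. Examples

**Example 1** (*Initial condition of the heat equation*). Here $\beta=2$, and the risk in Theorem 3 is asymptotic to $A^2(2a/\ln n)^s$. This is also the first-order risk of the continuous model. Two thermometers lose nothing, even in the constant.

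**Example 2** (*Boundary values of a harmonic function on the disc*). Here $\beta=1$, and $h_f(u,t)$ is the harmonic extension of $f$ at the point $e^{-u+it}$. A sensor is a radial segment. Two segments give the same rate as the whole annulus $e^{-b}\le|z|\le e^{-a}$, but the constant changes. For $a=1$ and $b=2$, they resolve frequencies up to about $0.217L$, against $L$ for the annulus.

**Example 3** (*Fractional diffusion*). Let $\partial_uh=-(-\partial_t^2)^{1/4}h$, so that $\beta=1/2$. The continuous rate is $(\ln n)^{-4s^*}$. With $N\le\ln n$ interlaced sensors, the rate is $(N^2\ln n)^{-4s^*/3}$. With two sensors,

$$R_n(W^s(A))\sim A^2\left(\frac{9\,b\,\ln n}{128\,\mathbf K(a/b)}\right)^{-4s/3}.$$

Replacing $[a,b]$ by $[2a,2b]$ lowers this risk, although every reading is then more blurred.

## 7. Discussion: the interplay between sensors and readings

The continuous rate over $B^s_{p,q}(A)$ is $(\ln n)^{-2s^*/\beta}$. Theorems 1 and 2 immediately show when the discrete model reaches it.

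**Proposition 1.** *(i) If $\beta\ge1$, two interlaced sensors attain the continuous rate. One sensor does not permit consistent estimation.*

*(ii) If $\beta<1$, the interlaced design attains it whenever $N\ge c(\ln n)^{1/\beta-1}$. No design, separated or not, attains it with $N=o((\ln n)^{1/\beta-1})$.*

*(iii) The equispaced design attains it if and only if $N\ge c(\ln n)^{\max\{s^*/(\beta s),\,1/\beta-1\}}$ for some $c>0$.*

Part (iii) is the condition on $N$ under which, for these kernels, the rate is determined by $NM$ alone. For $p\ge2$ and $\beta\le1$, interlacing reduces the required number of sensors by a factor of order $\ln n$.

We leave two questions open. One is the exact constant for more than two sensors when $\beta\le1$. The other is whether tightly clustered sensors can improve on $K_n$ when $\beta<1$ and $N$ is below the critical order. Theorem 1 shows that their resolution cannot exceed the order $NL$.

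## 8. Proofs

Write $\gamma=\gamma(a,b)$. Let $\omega$ be the harmonic measure of $[a,b]$ in the right half-plane, so that $\omega=1$ on $[a,b]$ and $\omega=0$ on the imaginary axis. Explicitly,

$$\omega(v)=\operatorname{Re}\int_v^\infty\frac{\gamma\,dz}{\sqrt{(z^2-a^2)(z^2-b^2)}},$$

where the root behaves like $z^2$ at infinity. The substitution $z=b/x$ confirms that $\omega(b)=1$. The formula gives $1-\omega(v)\le C\operatorname{dist}(v,[a,b])^{1/2}$. With $\alpha=\arg v$, we also have

$$\omega(v)=\frac{\gamma\cos\alpha}{|v|}\big(1+O(|v|^{-2})\big)\ \ (|v|\ge2b),\qquad \omega(v)\ge\frac{\gamma\cos\alpha}{|v|+C_1}\ \ (|v|\ge a). \tag{8.1}$$

The first relation follows by expanding in odd powers of $1/v$. The second follows from the first for large $|v|$, and from Hopf's lemma for bounded $|v|$.

### 8.1. Lower bounds

We first study the functions $\varphi(\lambda)=\int_a^be^{-u\lambda}d\mu(u)$, where $\mu$ is a complex measure with total variation $\|\mu\|$. They describe the linear functionals available to one sensor.

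**Lemma 3.** *If $\|\mu\|\le e^L$ and $|\varphi|\le B$ on $[0,\infty)$, where $B\ge1$, then for complex $|\lambda|\ge1$,*

$$|\varphi(\lambda)|\le BL^C\exp\big\{2\sqrt{\gamma L}\,|\operatorname{Im}\sqrt\lambda|+C|\lambda|\big\}.$$

*Proof.* We may take $B=1$. Put $V=\sqrt{\gamma L/|\lambda|}$. If $V<2b$, the bound $|\varphi(\lambda)|\le e^{L+b|\lambda|}$ suffices, so let $V\ge2b$.

Set $\Psi(v)=\int(u-v)^{-1}d\mu(u)$. For imaginary $v$ we have $\Psi(v)=\int_0^\infty\varphi(x)e^{vx}dx$, so

$$|\Psi(v)|\le\int_0^\infty\min(1,e^{L-ax})\,dx\le CL.$$

At distance $L^{-2}$ from $[a,b]$ we have $|\Psi|\le L^2e^L\le CL^2e^{L\omega}$. By the maximum principle, $|\Psi|\le CL^2e^{L\omega}$ on the rest of the right half-plane outside that neighbourhood.

Now $\varphi(\lambda)=-(2\pi i)^{-1}\oint\Psi(v)e^{-v\lambda}dv$, over the boundary of the right half-disc of radius $V$. Let $\vartheta=\arg\lambda$. On the arc, (8.1) gives

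$$L\omega(v)-\operatorname{Re}(v\lambda)=\sqrt{\gamma L|\lambda|}\,\{\cos\alpha-\cos(\alpha+\vartheta)\}+O(L/V^3).$$

This is at most $2\sqrt{\gamma L|\lambda|}\,|\sin(\vartheta/2)|+C|\lambda|$. On the diameter, $-\operatorname{Re}(v\lambda)\le V|\lambda||\sin\vartheta|$ obeys the same bound. The contour has length $O(\sqrt L)$. ∎

The next lemma is a variant of the Gaussian-regularized sampling formula; compare Schmeisser and Stenger (2007). For $0<\Delta\le1$ and $\rho\ge2$, let

$$\chi(z)=\frac{\sin(\Delta z/2)}{\pi z}\exp\Big(-\frac{\Delta z^2}{4\rho}\Big).$$

**Lemma 4.** *Let $x$ be real, and let $F$ be analytic with $|F|\le H$ on $|z-x|\le3\rho$. If $\tau=0$ or $\Delta\le\tau\le2\pi-\Delta$, then*

$$\Big|\sum_{|m-x|\le\rho}\chi(m-x)e^{im\tau}F(m)-F(x)\,\mathbb I(\tau=0)\Big|\le CHe^{-\Delta\rho/4}.$$

*Proof.* Take the rectangle with horizontal sides $\operatorname{Im}z=\pm\rho$ and vertical sides through half-integers that encloses exactly the integers in the sum. On its boundary,

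$$|e^{i\sigma z}/(e^{2\pi iz}-1)|\le Ce^{-\Delta|\operatorname{Im}z|/2}\qquad\text{if }\Delta/2\le\sigma\le2\pi-\Delta/2 .$$

The product of this bound and $|\exp(-\Delta(z-x)^2/(4\rho))|$ is at most $Ce^{-\Delta\rho/4}$ there.

For $\tau\ne0$, integrate $\chi(z-x)e^{i\tau z}F(z)/(e^{2\pi iz}-1)$ around the rectangle, writing the sine as a difference of two exponentials. The integral equals the sum, and $\sigma=\tau\pm\Delta/2$.

For $\tau=0$, first multiply the exponential $e^{-i\Delta(z-x)/2}$ by $e^{2\pi iz}$. If $x$ is not an integer, this preserves the residues at the integers and adds a pole at $x$, which contributes $-F(x)$. Integer $x$ follows by continuity, with the contour held fixed. ∎

Let $\hat\chi(t)=\sum_{|m|\le\rho}\chi(m)e^{imt}$, so that $|\hat\chi|\le C\rho$. Taking $F=1$ and $F(z)=e^{itz}$ in Lemma 4 gives

$$|\hat\chi(t)|\le Ce^{-\Delta\rho/4}\ \ (\Delta\le|t|\le\pi),\qquad|\hat\chi(t)-1|\le Ce^{-\Delta\rho/8}\ \ (|t|\le\Delta/24). \tag{8.2}$$

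For measures $\mu_1,\dots,\mu_N$ on $[a,b]$ with transforms $\varphi_r$, put

$$\Phi(m)=\sum_re^{imt_r}\varphi_r(|m|^\beta).$$

Then $\sum_r\int h_f(u,t_r)\,d\mu_r(u)=\sum_mf_m\Phi(m)$. The next lemma deduces bounds on each $\varphi_r$ from a bound on $\Phi$ at the integers. It is in the spirit of Coppersmith and Rivlin (1992).

**Lemma 5.** *Let $\beta<1$, and let the design be separated with $N\le L^{1/\beta-1}$. Put $K=(N^2L)^{1/(2-\beta)}$ and $D=K/N$. Suppose that $\sum\|\mu_r\|\le e^{2L}$ and $|\Phi(m)|\le1$ for all $m\ge1$. Then, for every $r$:*

*(i) $|\varphi_r|\le e^{CD}$ on $[0,\infty)$;*

*(ii) $|\varphi_r(\lambda)|\le e^{Cy^\beta D}$ whenever $y\ge1$ and $|\lambda|\le2(yK)^\beta$;*

*(iii) $|\varphi_r(x^\beta)|\le L^C$ for real $x\ge CK$.*

*Proof.* Note that $D=\sqrt{LK^\beta}\ge\max(\sqrt L,K^\beta)$. Let $B=\max\{1,\max_r\sup_{[0,\infty)}|\varphi_r|\}$. Lemma 3, with $2L$ in place of $L$, and the maximum principle give

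$$|\varphi_r(\lambda)|\le Be^{Cy^\beta D},\qquad|\lambda|\le2(yK)^\beta,\quad y\ge1. \tag{8.3}$$

Take $x=yK$, $\rho=x/6$ and $\Delta=c_0/N$. The sum $\sum_{|m-x|\le\rho}\chi(m-x)e^{-imt_r}\Phi(m)$ has modulus at most $Cx$. Apply Lemma 4 to each of the $N$ terms of $\Phi$. The sum then equals $\varphi_r(x^\beta)$ up to an error $CNB\exp(Cy^\beta D-c_0yD/24)$. Also $|\varphi_r(x^\beta)|\le1$ when $x^\beta\ge2L/a$. Since $\beta<1$, there are constants $y_0$ and $c_1$ such that

$$|\varphi_r((yK)^\beta)|\le L^C+Be^{-c_1yD},\qquad y\ge y_0. \tag{8.4}$$

Fix a large $T\ge y_0$, put $\Lambda=(TK)^\beta$, and suppose that $B>e^{c_1TD}$. By (8.4), $|\varphi_r|\le L^CBe^{-c_1TD}$ on $[\Lambda,\infty)$. In the disc $|\lambda|<2\Lambda$, the slit $[\Lambda,2\Lambda]$ has harmonic measure at least an absolute constant $c_2>0$ at every point of $[0,\Lambda]$. The two-constants theorem and (8.3) give

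$$|\varphi_r|\le L^CB\exp\{(CT^\beta-c_1c_2T)D\}\qquad\text{on }[0,\infty).$$

For large $T$ this is at most $B/2$, contrary to the definition of $B$. Hence $B\le e^{c_1TD}$, which is (i). Parts (ii) and (iii) follow from (8.3) and (8.4). ∎

**Lemma 6.** *Fix $\xi>0$, let $L\le\ell\le2L$, and let $\psi$ be a trigonometric polynomial. Suppose that $\sum\psi_m\Phi(m)$ is negligible, uniformly over all measures with $\sum\|\mu_r\|\le e^\ell$ and $\sup_{m\ge1}|\Phi(m)|\le1$. Then there is a trigonometric polynomial $\tilde\psi$, differing from $\psi$ only at frequencies $m\ge1$, such that*

$$\sum_m(1+|m|)^\xi|\psi_m-\tilde\psi_m|\ \text{ is negligible},\qquad\max_r\max_{[a,b]}|h_{\tilde\psi}(\cdot,t_r)|\le e^{-\ell}. \tag{8.5}$$

*Proof.* Consider the infimum of

$$\sum_{m\ge1}m^\xi|g_m|+e^\ell\max_r\max_{[a,b]}|h_{\psi-g}(\cdot,t_r)|$$

over trigonometric polynomials $g$ with positive frequencies. By the Hahn–Banach theorem, it equals the supremum of $|\sum\psi_m\Phi(m)|$ over measures with $\sum\|\mu_r\|\le e^\ell$ and $|\Phi(m)|\le m^\xi$ for $m\ge1$. For such measures, $|\Phi(m)|\le\min(m^\xi,e^{\ell-am^\beta})\le L^C$ for $m\ge 1$. Dividing them by $L^C$ shows that the supremum is negligible. Take $\tilde\psi=\psi-g$ with $g$ nearly optimal. ∎

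**Proof of Theorem 1.** Suppose that $\pm f\in\Omega$ and $\max_{l,r}|h_f(u_l,t_r)|=o(e^{-L})$. The laws of the data under $f$ and $-f$ then have total variation distance $o(1)$, so

$$R_n(\Omega)\ge(1-o(1))\|f\|^2. \tag{8.6}$$

Say that a wavelet $\psi$ *can be hidden* if some $\tilde\psi$ satisfies (8.5) with $\xi=s$ and $\ell=2L$. Taking the real part, we may assume that $\tilde\psi$ is real.

Suppose that $2^j\le L^C$ and that at least half of the wavelets of level $j$ can be hidden, uniformly. Let $I$ consist of one of their indices if $p\le2$, and of all of them if $p>2$. Put

$$f=\tfrac12A\,2^{-js'}|I|^{-1/p}\sum_{k\in I}\tilde\psi_{jk}.$$

The Besov norm of $e^{imt}$ is $O((1+|m|)^s)$, so $f\in B^s_{p,q}(A)$. Moreover $\|f\|\ge c2^{-js^*}$, and $|h_f|\le L^Ce^{-2L}$ at the sensors. By (8.6), $R_n\ge c2^{-2js^*}$. It remains to find suitable levels $j$.

*Levels $2^j\asymp L^{1/\beta}$.* If $2^j/3\ge(3L/a)^{1/\beta}$, we can take $\tilde\psi=\psi$. This proves the first two bounds when $\beta\ge1$ or $N>L^{1/\beta-1}$.

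Now let $\beta<1$ and $N\le L^{1/\beta-1}$. Put $\Delta=c_0/N$ and $\rho=2^j/18$. Call $\psi_{jk}$ *remote* if its centre is at distance at least $2\Delta$ from every sensor. The excluded arcs have total length at most $2$, so at least half of the wavelets are remote when $2^j/N$ is large.

*Any design, $2^j\asymp NL$.* Let $\psi$ be remote with centre $x$, and put $\tilde\psi(t)=\psi(t)\hat\chi(t-x)$. By (3.1) and (8.2), $\psi-\tilde\psi$ has negligible supremum norm, and its degree is $O(2^j)$. Furthermore,

$$h_{\tilde\psi}(u,t_r)=\sum_m\psi_me^{imt_r}\sum_{|k|\le\rho}\chi(k)e^{ik(t_r-x)}e^{-u|m+k|^\beta}.$$

Since $|e^{-uz^\beta}|\le1$ for $\operatorname{Re}z>0$, Lemma 4 bounds this by $L^Ce^{-\Delta\rho/4}$. That is at most $e^{-2L}$ when $2^j$ is a large enough multiple of $NL$. The first bound follows.

*Separated designs, $2^j\asymp K_n$.* Let $\psi$ be remote, and let the measures satisfy the assumptions of Lemma 5. Write $y=2^{j+1}/K$ and $F_r(m)=\varphi_r(|m|^\beta)$. For $m$ in the spectrum of $\psi$, Lemmas 4 and 5(ii) give

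$$F_r(m)=\sum_{|k|\le\rho}\chi(k)F_r(m+k)+O\big(e^{Cy^\beta D-c_0yD/144}\big).$$

Choose $j$ so that $y$ lies between a large constant and twice that constant. The error is then negligible. Hence, up to a negligible term,

$$\sum_m\psi_m\Phi(m)=\sum_r\sum_mF_r(m)\,g^{(r)}_m,\qquad g^{(r)}(t)=\hat\chi(t)\psi(t+t_r).$$

The frequencies of $g^{(r)}$ satisfy $2^j/6\le|m|\le2^{j+1}$, and there $|F_r|\le L^C$ by Lemma 5(iii). Since $2^j\Delta\ge c\sqrt L$, the function $g^{(r)}$ is negligible: use (3.1) for $|t|\le\Delta$, and (8.2) elsewhere. By Lemma 6, $\psi$ can be hidden. The second bound follows.

*The equispaced design.* The function $cN^{-s}\sin Nt$ lies in $B^s_{p,q}(A)$, and its field vanishes at every sensor. Together with (8.6) and the second bound, this gives the third. ∎

### 8.2. Upper bounds

**Lemma 7.** *Under the assumptions of Lemma 1, the meromorphic function*

$$Z(\lambda)=\sum_kc_k\frac{e^{-a(k^\beta-\lambda)}}{k^\beta-\lambda}$$

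*satisfies, for $|\lambda|\ge1$,*

$$|Z(\lambda)|\le L^C\Big(1+\frac1{\min_k|\lambda-k^\beta|}\Big)\exp\big\{-2\sqrt{\gamma L}\,|\operatorname{Im}\sqrt\lambda|+C|\lambda|\big\}.$$

*Proof.* Termwise estimation suffices if $|\lambda|\ge L$ or $\sqrt L\,|\operatorname{Im}\sqrt\lambda|\le1$. Otherwise we may assume, by conjugation, that $\vartheta=\arg\lambda\in(0,\pi]$. Then $\varsigma=\sin(\vartheta/2)\ge1/L$.

For $\operatorname{Re}v\ge a/L$ we have $|S(v)|\le L^C$, and $\omega\le C/L$ on the boundary line. The maximum principle gives $|S|\le L^Ce^{-L\omega}$ in that half-plane.

Termwise integration gives $Z(\lambda)=\int S(v)e^{v\lambda}dv$ along the following path. It starts at $a$, follows $|v|=a$ up to the argument $(\pi-\vartheta)/2$, and then follows that ray to infinity. On the whole path $\cos(\arg v)\ge\varsigma$, and on the ray $\operatorname{Re}(v\lambda)=-\varsigma|v||\lambda|$. With $x=|v|+C_1$, (8.1) yields

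$$|S(v)e^{v\lambda}|\le L^Ce^{C|\lambda|}\exp\{-\varsigma(\gamma L/x+|\lambda|x)\}$$

on the whole path. Now integrate, using $\gamma L/x+|\lambda|x\ge\max(2\sqrt{\gamma L|\lambda|},|\lambda|x)$ and $\varsigma|\lambda|\ge1/L$. ∎

For $\beta<1$ we need a potential whose mass matches the distribution of the exponents $k^\beta$. We obtain it by superposition, as in Buyarov and Rakhmanov (1999). Let

$$\sigma_\beta=\frac{2\sqrt\pi\,\Gamma(1/\beta+1)}{\Gamma(1/\beta+1/2)},\qquad U(w)=\sigma_\beta\int_0^1\operatorname{Re}\sqrt{y-w}\ d\big(y^{1/\beta-1/2}\big),$$

with the principal root. By (4.1), $\kappa=\kappa(L)$ solves

$$\sigma_\beta\,\kappa=2\sqrt{\gamma L\kappa^\beta}. \tag{8.7}$$

The function $U$ is continuous and subharmonic. It vanishes on $[1,\infty)$ and is positive elsewhere. Monotonicity of $\operatorname{Re}\sqrt{y-w}$ in $y$, and expansion in odd powers of $\sqrt w$, give

$$\sigma_\beta|\operatorname{Im}\sqrt w|\le U(w)\le(1+C/|w|)\,\sigma_\beta|\operatorname{Im}\sqrt w|,\qquad|w|\ge2. \tag{8.8}$$

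The Riesz measure $\nu$ of $U$ is carried by $[0,\infty)$ and has density

$$\frac{\sigma_\beta}{2\pi}\int_0^{\min(1,x)}(x-y)^{-1/2}\,d\big(y^{1/\beta-1/2}\big).$$

By the beta integral, this equals $\beta^{-1}x^{1/\beta-1}$ for $x\le1$ and is smaller than $\beta^{-1}x^{1/\beta-1}$ for $x>1$. In particular, $\nu([0,x])=x^{1/\beta}$ for $x\le1$. The next lemma is a standard discretization of a potential; compare Saff and Totik (1997).

**Lemma 8.** *Fix $R>1$ and let $1\le D\le L^C$. Let $X\subset[0,2R]$ be a nonempty set with gaps at least $L^{-C}$, such that $\#(X\cap[0,x])=D\nu([0,x])+O(1)$ for $x\le2R$. Then there is a function $W$, analytic in $|w|<2R$, such that*

$$L^{-C}\operatorname{dist}(w,X)\le|W(w)|\,e^{-DU(w)}\le L^C\operatorname{dist}(w,X).$$

*Proof.* Let $P(w)=\int_0^{2R}\ln|w-x|\,d\nu(x)$. In the disc, $U-P$ is harmonic, so it equals $\operatorname{Re}H$ for an analytic $H$. Put $W(w)=e^{DH(w)}\prod_{x\in X}(w-x)$.

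Let $\epsilon\le1/D$ be a negative power of $L$ that is less than half the smallest gap. The function $x\mapsto\ln\max(|w-x|,\epsilon)$ has supremum norm and total variation $O(\ln L)$ on $[0,2R]$. By integration by parts, its sum over $X$ and its integral against $D\nu$ differ by $O(\ln L)$. Removing the truncation changes the integral by $O(1)$, because $\nu$ has bounded density. It changes the sum by $\ln\operatorname{dist}(w,X)+O(\ln L)$. ∎

**Proof of Lemma 1.** *The case $\beta>1$.* We use the following Müntz-type inequality [Luxemburg and Korevaar (1971)]. Let $0<\lambda_0<\lambda_1<\cdots$ have gaps bounded below, with $\sum1/\lambda_k<\infty$. Then, for each $\epsilon>0$, every series $\sum c_ke^{-\lambda_ku}$ that converges uniformly on $[a,b]$ satisfies

$$|c_k|\le C_\epsilon e^{(a+\epsilon)\lambda_k}\max_{[a,b]}\Big|\sum_jc_je^{-\lambda_ju}\Big|.$$

Apply this to $e^{-u}S(u)$, with $\lambda_k=k^\beta+1$ and $\epsilon$ small.

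*The case $\beta=1$.* Let $\omega_E$ be the harmonic measure of $E=[e^{-b},e^{-a}]$ in the unit disc. It is the Green potential of a positive measure $\mu_E$ on $E$:

$$\omega_E(z)=\int\ln\Big|\frac{1-xz}{z-x}\Big|\,d\mu_E(x).$$

Its inward normal derivative at $e^{it}$ is

$$J(t)=\int(1-x^2)|e^{it}-x|^{-2}d\mu_E(x),$$

which is smallest at $t=\pi$. The map $v=(1-z)/(1+z)$ takes $E$ to $[\tanh\frac a2,\tanh\frac b2]$ and $-1$ to infinity. Hence (8.1) gives $J(\pi)L=\kappa(L)$.

Let $F(z)=\sum c_kz^k$. On $|z|=1-1/L$ we have $|F|\le L$ and $\omega_E\le C/L$. Therefore $|F|\le CLe^{-L\omega_E}$ inside that circle. For a small fixed $\eta$, we have $\omega_E\ge(1-\delta/2)\eta J(\pi)$ on $|z|=e^{-\eta}$. Cauchy's estimate gives

$$|c_k|\le CL\exp\{\eta k-(1-\delta/2)\eta\kappa(L)\},$$

as required.

*The case $\beta<1$.* Let $\mathcal K=\{k\ge0:k\equiv\pm k_0\pmod Q\}$, with $Q=1$ in part (i). Let $d\in\{1/Q,2/Q\}$ be its density. Suppose that $K\ge1$ satisfies

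$$K^\beta\le\eta L,\qquad dK\le D:=\frac{2\sqrt{\gamma LK^\beta}}{(1+\delta)\sigma_\beta}, \tag{8.9}$$

where $\eta=\eta(\delta)$ is small. We show that $|c_k|\le e^{-cD}$ for $k\le(1-\delta)K$. This suffices, because $D\ge c\sqrt L$. For (i), (8.7) allows $K=(1+\delta)^{-2/(2-\beta)}\kappa(L)$, and $\delta$ is arbitrary. For (ii), take $\delta=1/2$ and $K=c\min\{L^{1/\beta},(Q^2L)^{1/(2-\beta)}\}$.

Put $w_k=(k/K)^\beta$. By (8.8), we can fix $R\ge3$ so that $U(w)\le(1+\delta)\sigma_\beta|\operatorname{Im}\sqrt w|$ for $|w|\ge R-1$.

The points $w_k$ with $k\in\mathcal K$ and $k\le K$ have counting function $dK\nu([0,x])+O(1)$ on $[0,1]$. By (8.9), the measure $D\nu-dK\nu|_{[0,1]}$ is nonnegative. Add the points of $[0,2R]$ at which its distribution function first reaches $1,2,\dots$, moving them slightly to keep all gaps above $L^{-C}$. The resulting set $X$ satisfies the assumptions of Lemma 8. Let $W$ be the function that the lemma provides.

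Fix $k\in\mathcal K$ with $k\le(1-\delta)K$. Integrate

$$Z(K^\beta w)\,\frac{W(w)}{w-w_k}$$

around a circle $|w|=R'\in[R-1,R]$ that stays at distance at least $L^{-C}$ from all the $w_m$. On this circle, $DU(w)\le2\sqrt{\gamma LK^\beta}\,|\operatorname{Im}\sqrt w|$. By Lemmas 7 and 8, the integral is $O(L^Ce^{CRK^\beta})$.

The residue at $w_k$ is $-c_kK^{-\beta}W'(w_k)$. The other poles $w_m$ with $m\le K$ are cancelled by zeros of $W$. Those with $m>K$ contribute $O(L^C)$ in total, since $U(w_m)=0$ and $w_m-w_k\ge c$. Finally, $|W'(w_k)|\ge L^{-C}e^{DU(w_k)}$. Therefore

$$|c_k|\le L^C\exp\{CRK^\beta-DU(w_k)\}.$$

Here $U(w_k)\ge U((1-\delta)^\beta)>0$ and $K^\beta\le C\sqrt\eta\,D$. Choosing $\eta$ small completes the proof. ∎

**Proof of Theorem 2.** We have $\hat f_n=(G^*G+\varrho_n^2)^{-1}G^*y$. Its variance is at most

$$\frac1{n\varrho_n^2}\operatorname{tr}\{G^*G(G^*G+\varrho_n^2)^{-1}\}\le e^{-2\sqrt L}\sum_m\min\big(1,\varrho_n^{-2}e^{-2a|m|^\beta}\big),$$

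which is negligible. Its bias is $-\mathcal Bf$, where $\mathcal B=\varrho_n^2(G^*G+\varrho_n^2)^{-1}$. This operator is self-adjoint, with $\|\mathcal B\|\le1$ and $\|G\mathcal B\|\le\varrho_n$.

Let $v=\mathcal Bg$ with $\|g\|\le1$. Each derivative of $h_v(\cdot,t_r)$ is bounded on $[a,b]$ by a constant. Comparison with the values at the $u_l$ gives

$$\int_a^bh_v(u,t_r)^2du\le C(N\varrho_n^2+M^{-2})=e^{-2L(1+o(1))}.$$

By the Gagliardo–Nirenberg inequality with a derivative of high order, $|h_v(\cdot,t_r)|\le e^{-(1-\delta)L}$ on $[a,b]$, for any fixed $\delta>0$.

Consider the interlaced design. Discrete Fourier transforms over its two grids show that, for every $k_0$ and for $\tau\in\{0,2\pi\theta/Q\}$,

$$\Big|\sum_{m\equiv k_0\ (\mathrm{mod}\ Q)}v_me^{im\tau}e^{-u|m|^\beta}\Big|\le e^{-(1-\delta)L}\qquad\text{on }[a,b].$$

Apply Lemma 1 to half of this series, with $(1-\delta)L$ in place of $L$. Its coefficients are negligible for $k\le K=cK_n$.

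If $Q$ does not divide $2k_0$, each coefficient involves a single $v_m$. The same is true of the coefficient with $k=0$. Otherwise the coefficients are $v_ke^{ik\tau}+v_{-k}e^{-ik\tau}$, where $2k/Q$ is a positive integer. The two values of $\tau$ give a linear system whose determinant has modulus $2|\sin(2\pi k\theta/Q)|\ge L^{-C}$. Thus $v_m$ is negligible for all $|m|\le K$.

Let $P$ be the orthogonal projection on these frequencies. We have shown that $\|\mathcal BP\|=\|P\mathcal B\|$ is negligible. Hence, uniformly on bounded subsets of $L^2$,

$$\mathbb E\|\hat f_n-f\|^2\le\|f-Pf\|^2+\text{a negligible term}. \tag{8.10}$$

On $B^s_{p,q}(A)$ we have $\sum_kb_{jk}^2\le C2^{-2js^*}$, so $\|f-Pf\|^2\le CK_n^{-2s^*}$.

For the equispaced design, repeat the argument with $Q=N$ and $\tau=0$ only. Then (8.10) holds once the nonzero multiples of $N'=N/\gcd(N,2)$ are removed from the range of $P$. Let $\Pi$ be the projection on those multiples, and let $f^{(j)}=\sum_kb_{jk}\psi_{jk}$.

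The function $\Pi f^{(j)}$ is an average of translates of $f^{(j)}$, so its $L^{p'}$-norm is at most $C2^{-js}$. It is a trigonometric polynomial of degree $O(2^j/N)$ in $N't$, and it vanishes unless $2^j\ge cN$. By Nikolskii's inequality and $s^*>0$,

$$\|\Pi f\|\le C\sum_{2^j\ge cN}(2^j/N)^{1/p'-1/2}2^{-js}\le CN^{-s}.\qquad∎$$

### 8.3. Exact constants

**Proof of Lemma 2.** Complex coefficients suffice, since we may pass to their real or imaginary parts. It also suffices to obtain the threshold $(1+C\delta)\kappa(L)$ for all small $\delta$.

*The case $\beta>1$.* Take a single coefficient equal to $1$, at $k=\lceil\kappa(L)\rceil$.

*The case $\beta=1$.* We use a Blaschke product, as is usual in the optimal recovery of analytic functions [Fisher and Micchelli (1980)]. Choose points $x_1,x_2,\ldots\in E$, $O(L)$ in number, whose counting measure divided by $L$ converges weakly to $(1+\delta)\mu_E$. Define

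$$F(z)=\sum_{k\ge1}c_kz^k=z\Big(\frac{1-z}2\Big)^{\lfloor\delta L\rfloor}\prod_j\frac{z-x_j}{1-x_jz}.$$

Truncate the Green function at a high constant level. By Dini's theorem, the truncated potential of $\mu_E$ exceeds $1/(1+\delta/2)$ throughout $E$. Weak convergence then gives $|F|\le e^{-L}$ on $E$.

For a small fixed $\eta>0$ and $z=e^{\eta+it}$,

$$L^{-1}\ln|F(z)|\le(1+\delta)\eta J(t)+\delta\ln|(1-z)/2|+O(\eta^2)+o(1).$$

The logarithm on the right is at most $\eta$. Outside any given neighbourhood of $t=\pi$, it is below a negative constant for all small $\eta$. The right side is therefore at most $\eta\{(1+\delta)J(\pi)+2\delta\}$ for all $t$, if $\eta$ is small enough.

By Cauchy's estimate, the weighted tail of $(c_k)$ beyond $\{(1+\delta)J(\pi)+3\delta\}L$ is negligible. Since $\sum|c_k|\ge|F(-1)|=1$, it follows that $\sum|c_k|^2\ge c/L$.

*The case $\beta<1$.* Let $K=\lceil(1+\delta)\kappa(L)\rceil$ and $w_k=(k/K)^\beta$. By (8.7), there is $\epsilon=\epsilon(\delta)>0$ such that

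$$2\sqrt{\gamma LK^\beta}\le(\sigma_\beta-\epsilon)K. \tag{8.11}$$

Fix a large $R$. Let $X$ consist of those $w_k\le2R$, $k\ge1$, at which the sequence $\lfloor K\nu([0,w_k])\rfloor$ increases. The density bound on $\nu$ gives $K\nu([w_{k-1},w_k])\le1$, with equality for $k\le K$. Hence $w_K=1$ belongs to $X$, and Lemma 8 applies with $D=K$. Let $W$ be the resulting function.

With $\operatorname{sinc}z=(\sin z)/z$ and $j=\lfloor\epsilon K\rfloor$, define the entire function

$$Y(w)=\operatorname{sinc}^j(\sqrt w-1)+\operatorname{sinc}^j(\sqrt w+1).$$

Choose $R'\in[R-1,R]$ at distance at least $L^{-C}$ from $X$. Set $\psi_k=Y(w_k)/W'(w_k)$ if $w_k\in X$ and $w_k<R'$, and $\psi_k=0$ otherwise. Since $Y(1)\ge1$ and $U(1)=0$, we have $|\psi_K|\ge L^{-C}$. Since $U\ge0$, we have $|\psi_k|\le e^{-cK}$ for $k\ge(1+\delta)K$.

We verify the assumption of Lemma 6 for one sensor at $0$, with $\ell=L$. Let $\|\mu\|\le e^L$ and $|\varphi(k^\beta)|\le1$ for all $k\ge1$. Lemma 5(i) gives $|\varphi|\le e^{C_2K}$ on $[0,\infty)$, where $C_2$ does not depend on $R$. By the residue theorem,

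$$\sum_k\psi_k\varphi(k^\beta)=\frac1{2\pi i}\oint_{|w|=R'}\varphi(K^\beta w)\frac{Y(w)}{W(w)}\,dw .$$

Write $y=|\operatorname{Im}\sqrt w|$. On the circle, Lemmas 3 and 8, (8.8) and (8.11) give

$$|\varphi(K^\beta w)|\le L^Ce^{C_2K+(\sigma_\beta-\epsilon)Ky+CRK^\beta},\qquad|Y(w)|\le\frac{2e^{\epsilon Ky}}{(\sqrt{R'}-1)^j},\qquad|W(w)|\ge L^{-C}e^{\sigma_\beta Ky}.$$

The terms in $y$ cancel, and $K^\beta=o(K)$. If $R$ is large enough, the integral is therefore $O(e^{-K})$, which is negligible. Lemma 6 now provides $\tilde\psi$, and $c_k=\tilde\psi_k$ has the required properties. ∎

**Proof of Theorem 3.** In the proof of Theorem 2, take $Q=1$ and use Lemma 1(i). Then (8.10) holds with $K=(1-\delta)\kappa((1-\delta)L)$. On $W^s(A)$ we have $\|f-Pf\|^2\le A^2K^{-2s}$. Letting $\delta\to0$ gives the upper bound.

For the lower bound, apply Lemma 2 with $(1+\delta)L$ in place of $L$ and with $\xi=s+\xi_0$. Put $K=(1+\delta)\kappa((1+\delta)L)$ and

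$$g(t)=\sum_{k\ge1}c_k\frac{\sin kt}{\sin2\pi k\theta}.$$

Then $h_g(u,0)=0$, $|h_g(u,2\pi\theta)|\le e^{-(1+\delta)L}$ on $[a,b]$, and $\|g\|\ge L^{-C}$. Since $|\sin2\pi k\theta|\ge ck^{-\xi_0}$, the frequencies above $K$ contribute negligibly to the Sobolev norm $\|g\|_s$. Hence $\|g\|_s\le(1+o(1))K^s\|g\|$.

The function $f=Ag/\|g\|_s$ belongs to $W^s(A)$, and its field is $o(e^{-L})$ at both sensors. By (8.6), $R_n(W^s(A))\ge(1-o(1))A^2K^{-2s}$. Letting $\delta\to0$ completes the proof. ∎
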